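# Differential Privacy for Stochastic Matrices: Optimal First-Order Error in the Stationary Distribution

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Privatizing a stochastic matrix moves its stationary distribution. We determine, chain by chain, how much of this error is unavoidable under the adjacency relation of Fallin et al., in which each of the $n$ rows may change by $b$. We assume that sensitive entries are at least a fixed $\eta$, that $\epsilon$ is bounded, and that $\delta\ge0$ is at most a small constant times $\epsilon^2$. From the fundamental matrix of $P$ we define a condition number $\kappa_L(P)$, where $L=\min\{n,\log(1/\delta)\}$. One mechanism has expected 1-norm error $O(b\kappa_L(P)/\epsilon)$ at every $P$. Conversely, every mechanism has error $\Omega(b\kappa_L(P)/\epsilon)$ somewhere in a neighborhood of $P$ of radius $O(nb/\epsilon)$, provided that this neighborhood lies in the domain. Both bounds hold up to an additive $O(n^4b^2/\epsilon^2)$, with constants independent of $n$, $P$, and $\delta$. For $\eta<1/4$ and $b$ at most a small constant times $\epsilon/n^3$, the optimal worst-case error is $\Theta((nb/\epsilon)\log(1+L))$, which is at most doubly logarithmic in $1/\delta$. As $b\to0$, the Matrix Dirichlet Mechanism can exceed the optimal error by a factor $\Omega(\sqrt{n\log(1/\delta)})$.**

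## I. Introduction

Markov chains fitted to travel or browsing data encode the habits of the people who supplied the data. Their transition matrices must therefore be privatized before release, and a basic test of a private model is whether it keeps the correct stationary distribution.

Fallin et al. [1], building on [2], proposed the Matrix Dirichlet Mechanism for this task. Their adjacency relation has a distinctive feature: all rows may change at once, as they do when one user passes through many states. They bound the error in the stationary distribution by a quantity of order $n\|Z\|_1/\sqrt k$, where $Z$ is the fundamental matrix and $k$ is the Dirichlet parameter. We ask what should replace this bound when any mechanism is allowed, and we answer to first order in the adjacency parameter $b$. This is the large-sample regime. If each row is estimated from $N$ transitions and a user affects one transition per row, then $b=2/N$.

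Later work on private Markov chains includes upper bounds in terms of $\|Z\|_1$ when one recorded transition changes [3], and sample complexity bounds for learning from trajectories [4]. We know of no earlier matching bounds for the stationary distribution of a given chain.

To first order, our problem is a linear query whose input coordinates may all change together. The general results for linear queries in [5]–[7] lose logarithmic factors in the dimension. The bounds of [8] concern unbiased mechanisms and $p$-norm error with $p\ge2$, and they lose a factor $\sqrt{\log(1/\delta)}$. Tight dependence on $\delta$ is known for particular queries, such as one-way marginals [9] and prefix sums in which one coordinate changes [10]. We need it for every query matrix, since these losses would hide the effect that we find.

Under the assumptions of Section II, we obtain the following results:

- We construct a mechanism with error $O(b\kappa_L(P)/\epsilon+n^4b^2/\epsilon^2)$ at every $P$ (Theorem 1).
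- We prove a local minimax lower bound for arbitrary mechanisms that matches the first term, up to the same remainder, away from the boundary of the domain (Theorems 2 and 3).
- We evaluate $\kappa_L$ for lazy random walks on groups, and we show that $\kappa_L(P)=O(n\log(1+L))$ for every chain. The walk on a cycle attains this order (Theorems 4 and 5).
- We bound the error of the Matrix Dirichlet Mechanism from below as $b\to0$ (Theorem 6). We also show that its privacy guarantee in [1] needs a correction.

Several ingredients come from earlier work. Shaping noise by singular values is standard for matrix mechanisms [11], and our diagonal weights are those of Grothendieck-type factorizations. Averaging over a large set of inputs appears in [6], tests built from clipped errors appear in [10], and local minimax benchmarks appear in [12]. Entrywise perturbation bounds that do not involve $Z$ go back to [13] and were related to hitting probabilities in [14]. Our main new step is a Gaussian change of variables that turns the privacy inequality into a bound on a Jacobian determinant.

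Section II sets up the problems. Section III gives the mechanism, Section IV gives the lower bound, Section V evaluates both, and Section VI concludes.

*Notation:* Let $[n]=\{1,\dots,n\}$, let $\mathbb 1$ be the all-ones vector, and let $D_p$ be the diagonal matrix with diagonal $p$. A matrix $A$ has singular values $s_1(A)\ge s_2(A)\ge\cdots$ and operator, Frobenius, and nuclear norms $\|A\|$, $\|A\|_F$, and $\|A\|_*$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the parameters $\eta$ and $\epsilon_0$ below. We write $x\asymp y$ for $cy\le x\le Cy$.

## II. Background and Problem Statements

### A. Stochastic Matrices and Adjacency

**Definition 1** (Family of Sensitive Matrices)**.** Fix $n\ge3$, $\eta>0$, sets $W_i\subseteq[n]$ with $|W_i|\ge2$, and values for the *public* entries $P_{ij}$, $j\notin W_i$. The family $\mathcal S$ consists of the stochastic matrices that have these public entries and whose *sensitive* entries $P_{ij}$, $j\in W_i$, are at least $\eta$. We require that $\mathcal S$ be nonempty and that its members, which have a common support, be irreducible. ◊

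**Definition 2** (Adjacency [1])**.** Matrices $P,Q\in\mathcal S$ are $b$-adjacent if, for every $i$, the rows $P_i$ and $Q_i$ differ in at most two entries and $\|P_i-Q_i\|_1\le b$. ◊

The domain in [1] is a disjoint union of such families, and matrices in different families are never adjacent. It therefore suffices to study one family at a time.

To put coordinates on $\mathcal S$, choose an index $j_i\in W_i$ for each $i$. Let
$$E=\{(i,j): j\in W_i\setminus\{j_i\}\},\qquad m=|E|,\qquad w=\max_i|W_i|-1.$$
Then $w\le1/\eta$ and $n\le m\le n/\eta$. For $x\in\mathbb R^E$, form $P^x$ from $P$ by adding $x_{(i,j)}$ to entry $(i,j)$ and subtracting it from entry $(i,j_i)$, for each $(i,j)\in E$. If $P$ and $P^x$ are adjacent, then $\|x\|_\infty\le b/2$.

### B. Markov Chains

Let $\pi=\pi(P)$ be the stationary distribution of $P$, and let $Z=(I-P+\mathbb 1\pi^T)^{-1}$. Differentiating $\pi^T=\pi^TP$ shows, as in [15], that the Jacobian of $x\mapsto\pi(P^x)$ at zero is the $n\times m$ matrix
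$$J(P)_{\ell,(i,j)}=\pi_i\,(Z_{j\ell}-Z_{j_i\ell}).\tag{1}$$

**Lemma 1.** If $P,P^x\in\mathcal S$, then $|J(P)_{\ell a}|\le2\pi_\ell/\eta$ for all $\ell\in[n]$ and $a\in E$, and
$$\|\pi(P^x)-\pi(P)-J(P)x\|_1\le C\|x\|_1^2,\qquad \sum_{\ell,a}|J(P^x)_{\ell a}-J(P)_{\ell a}|\le Cn\|x\|_1.$$

*Proof.* By the Markov chain tree theorem [16], $\pi_\ell=\tau_\ell/\sum_i\tau_i$. Here $\tau_\ell$ is the sum, over spanning trees directed toward $\ell$, of the product of the transition probabilities on the tree. Each product contains at most one entry from each row. Hence $|\partial_a\tau_\ell|\le\tau_\ell/\eta$ and $|\partial_a\partial_{a'}\tau_\ell|\le\tau_\ell/\eta^2$ on $\mathcal S$.

The quotient rule gives $|\partial_a\pi_\ell|\le2\pi_\ell/\eta$ and $|\partial_a\partial_{a'}\pi_\ell|\le6\pi_\ell/\eta^2$. Sum over $\ell$ and integrate along the segment from $P$ to $P^x$, which lies in $\mathcal S$. □

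### C. Differential Privacy

**Definition 3** (Differential Privacy)**.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal M(P)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(Q)\in O]+\delta$ for all adjacent $P,Q$ and all measurable $O$. ◊

We use the Laplace and Gaussian mechanisms, post-processing, and adaptive composition [17]. We also use group privacy: inputs joined by at most $w$ adjacent steps satisfy Definition 3 with parameters $(w\epsilon,we^{w\epsilon}\delta)$.

**Assumption 1.** For a fixed $\epsilon_0\ge1$, we have $0<\epsilon\le\epsilon_0$ and $0\le\delta\le\epsilon^2/(4w\epsilon_0e^{w\epsilon_0})^2$. ◊

Throughout, we write
$$\beta=b/\epsilon,\qquad L=\min\{n,\log(1/\delta)\},$$
so that $L=n$ under pure privacy.

### D. Problem Statements

**Problem 1.** *Design one private mechanism whose error in the stationary distribution adapts to each $P\in\mathcal S$.*

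**Problem 2.** *Show that, to first order in $b$, no private mechanism improves on this error by more than a constant factor throughout a small neighborhood of $P$.*

**Problem 3.** *Evaluate this error for standard chains and in the worst case, and compare it with that of the Matrix Dirichlet Mechanism.*

## III. A Two-Stage Mechanism for Differential Privacy of Stochastic Matrices

This section solves Problem 1. We define the condition number, use it to design noise for a linear query, and apply that noise to a private linearization of $\pi$.

### A. The Condition Number

For $L\ge1$, let $\mathcal U_L=\{U:\|U\|\le1,\ \|U\|_F\le\sqrt L\}$ and define
$$\|A\|_{(L)}=\max_{U\in\mathcal U_L}\operatorname{tr}(AU^T)=\min_{A=A_1+A_2}\left(\|A_1\|_*+\sqrt L\,\|A_2\|_F\right).\tag{2}$$
The two expressions agree by norm duality. This norm depends only on singular values, is at least $\|A\|$, and does not increase under multiplication by contractions. If $A$ has $n$ rows, then $\|A\|_{(n)}=\|A\|_*$.

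**Definition 4** (Condition Number)**.** For $J\in\mathbb R^{n\times m}$, let
$$\kappa_L(J)=\inf_{p,q}\left\|D_p^{-1/2}JD_q^{-1/2}\right\|_{(L)},$$
where $p$ and $q$ range over positive probability vectors. We set $\kappa_L(P)=\kappa_L(J(P))$, with $J(P)$ from (1). ◊

The first part of the next lemma is a case of Holmstedt's formula [18].

**Lemma 2.** The following hold.

1. $\|A\|_{(L)}\asymp\sum_{r\le L}s_r(A)+\big(L\sum_{r>L}s_r(A)^2\big)^{1/2}$.
2. If $L'\ge\max\{1,L/2\}$, then $\kappa_L(J)\le\sqrt2\,\kappa_{L'}(J)$.
3. $\kappa_L(J+J')\le2\kappa_L(J)+2\sqrt{nm}\sum_{\ell,a}|J'_{\ell a}|$.

*Proof.* For part 1, split the singular value decomposition into a head $A_1$, with indices $r\le L$, and a tail $A_2$. This gives the upper bound. Replacing the head's singular values by ones gives a matrix in $\mathcal U_L$, so $\|A\|_{(L)}\ge\|A_1\|_*$. Now suppose $A_2\ne0$. If $\sqrt LA_2/\|A_2\|_F\in\mathcal U_L$, then $\|A\|_{(L)}\ge\sqrt L\|A_2\|_F$. Otherwise $\sqrt L\|A_2\|_F<L\|A_2\|\le2\|A_1\|_*$.

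Part 2 follows from $\mathcal U_L\subseteq\sqrt2\,\mathcal U_{L'}$. For part 3, average any weights for $J$ with the uniform weights and apply the triangle inequality. □

Combining part 3 with Lemma 1 gives, for $P,P^x\in\mathcal S$,
$$\kappa_L(P^x)\le2\kappa_L(P)+Cn^2\|x\|_1.\tag{3}$$

### B. Noise for a Linear Query

**Lemma 3.** Let $0<\epsilon\le\epsilon_0$, $0\le\delta\le1/16$, and $J\in\mathbb R^{n\times m}$. There is a random vector $Y$ with $\mathrm E\|Y\|_1\le C\kappa_L(J)/\epsilon$ such that $\theta\mapsto J\theta+Y$ is $(\epsilon,\delta)$-differentially private for the adjacency relation $\|\theta-\theta'\|_\infty\le1$.

*Proof.* Choose $p,q$ so that $A=D_p^{-1/2}JD_q^{-1/2}$ has $\|A\|_{(L)}\le2\kappa_L(J)$. Split $A=A_1+A_2$ optimally in (2), with $A_2=0$ if $L=n$. Let $A_1=\sum_rs_ru_rv_r^T$ be a singular value decomposition with all $s_r>0$. Put $y=D_q^{1/2}\theta$, so that
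$$J\theta=D_p^{1/2}\Big(\sum_rs_r\langle v_r,y\rangle u_r+A_2y\Big).\tag{4}$$
Adjacent inputs have $\|y-y'\|_2\le1$.

Release each $\langle v_r,y\rangle$ with independent Laplace noise of scale $\sigma_r=(2/\epsilon)(\|A_1\|_*/s_r)^{1/2}$. By the Cauchy–Schwarz inequality, the privacy loss is at most $(\sum_r\sigma_r^{-2})^{1/2}\le\epsilon/2$.

If $A_2\ne0$, then $L=\log(1/\delta)$. In this case, also release $y$ with Gaussian noise of standard deviation $C\sqrt L/\epsilon$ per coordinate, which is $(\epsilon/2,\delta)$-differentially private.

Substituting these releases into the two terms of (4) defines $J\theta+Y$. Since $\|D_p^{1/2}v\|_1\le\|v\|_2$ for all $v$,
$$\mathrm E\|Y\|_1^2\le\frac{8\|A_1\|_*^2+CL\|A_2\|_F^2}{\epsilon^2}\le\frac{C\kappa_L(J)^2}{\epsilon^2}.\qquad\square$$

### C. Privacy and Accuracy

**Definition 5** (Two-Stage Mechanism)**.** Fix a finite $\beta$-net of $\mathcal S$ in the 1-norm of the $m$ coordinates. On input $P$, proceed as follows.

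1. Add independent Laplace noise of scale $m\beta$ to each coordinate, and let $\hat P$ be a closest point of the net.
2. Write $P=\hat P^x$ and compute $v=\pi(\hat P)+J(\hat P)x+(b/2)Y$. Here $Y$ is the noise of Lemma 3 for $J(\hat P)$ and parameters $(\epsilon/2,\delta)$.
3. Choose a positive probability vector $\nu$ for which $\|\nu-v\|_1$ is within $\beta^2$ of its infimum. Output $\tilde P=I+D(\hat P-I)$, where $D$ is diagonal, has entries proportional to $\pi_i(\hat P)/\nu_i$, and has largest entry 1. ◊

The output is $\hat P$ with added holding probabilities, so it is stochastic and irreducible. Its stationary distribution is $\nu$, because $\nu^TD$ is proportional to $\pi(\hat P)^T$.

**Theorem 1.** Let Assumption 1 hold. The two-stage mechanism is $(\epsilon,\delta)$-differentially private, and for every $P\in\mathcal S$,
$$\mathrm E\|\pi(\tilde P)-\pi(P)\|_1\le C\beta\,\kappa_L(P)+Cn^4\beta^2.$$

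*Proof.* The coordinates have 1-norm sensitivity at most $mb/2$, so step 1 is $(\epsilon/2,0)$-differentially private. Given $\hat P$, adjacent inputs have values of $2x/b$ that differ by at most 1 in each coordinate. Step 2 is therefore $(\epsilon/2,\delta)$-differentially private by Lemma 3. Step 3 is post-processing.

Next, $\|x\|_1$ is at most $\beta$ plus twice the 1-norm of the noise in step 1. Thus $\mathrm E\|x\|_1^2\le Cn^4\beta^2$. Lemmas 1 and 3, together with (3), give
$$\mathrm E\big[\|v-\pi(P)\|_1\mid\hat P\big]\le C\|x\|_1^2+C\beta\big(\kappa_L(P)+n^2\|x\|_1\big).$$
Take expectations and use $\|\nu-\pi(P)\|_1\le2\|v-\pi(P)\|_1+\beta^2$. □

## IV. Stationary Distribution Error Lower Bound

This section solves Problem 2. We first show that optimal weights spread the value of (2) over the rows and columns. Clipping a few coordinates then removes little of this value, which lets us build a test against an arbitrary mechanism.

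### A. Balanced Weights

Write $\Delta=\max_{\|x\|_\infty\le1}\|Jx\|_1$.

**Lemma 4.** Suppose that $J$ has no zero row or column, and let $\kappa=\kappa_L(J)$. The infimum in Definition 4 is attained at some $p,q$. The matrix $A=D_p^{-1/2}JD_q^{-1/2}$ satisfies
$$\|A\|^3\le2\kappa^2\Delta.\tag{5}$$
Moreover, there is a $U\in\mathcal U_L$ such that, for all diagonal $\Phi,\Psi$ with entries in $[0,1]$, we have $\|\Phi A\Psi U^T\|_*\le\kappa$ and
$$\operatorname{tr}(\Phi A\Psi U^T)\ge\kappa\Big(1-2\sum_\ell p_\ell(1-\Phi_{\ell\ell})-2\sum_aq_a(1-\Psi_{aa})\Big).\tag{6}$$

*Proof.* The objective is at least $|J_{\ell a}|/\sqrt{p_\ell q_a}$ for all $\ell,a$. It thus tends to infinity as any weight tends to zero, and a minimizer exists.

Parameterize the weights as $p_\ell\propto e^{x_\ell}$ and $q_a\propto e^{y_a}$. At the minimizer, for any $U$ that attains the maximum in (2), the partial derivatives of $\operatorname{tr}(AU^T)$ are
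$$\tfrac12\big(\kappa p_\ell-(AU^T)_{\ell\ell}\big)\quad\text{and}\quad\tfrac12\big(\kappa q_a-(U^TA)_{aa}\big).$$
As $U$ ranges over the maximizers, these gradients form a compact convex set. By Danskin's theorem [19], a directional derivative of the objective is the maximum of the corresponding directional derivatives over these $U$. If the set did not contain zero, a separating hyperplane would give a descent direction. Hence some maximizer $U$ satisfies
$$(AU^T)_{\ell\ell}=\kappa p_\ell,\qquad(U^TA)_{aa}=\kappa q_a\qquad\text{for all }\ell,a.\tag{7}$$

Take an optimal split $A=A_1+A_2$, and write $A_1=\sum_rs_ru_rv_r^T$ with $s_r>0$. Equality in (2) forces $\operatorname{tr}(A_1U^T)=\|A_1\|_*$ and $\operatorname{tr}(A_2U^T)=\sqrt L\|A_2\|_F$. The first equality gives $Uv_r=u_r$ and $U^Tu_r=v_r$. The second gives $A_2=\tau U$ with $0\le\tau\le\kappa/L$. Setting $H_1=\sum_rs_ru_ru_r^T$ and $H_2=\sum_rs_rv_rv_r^T$, we obtain
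$$AU^T=H_1+\tau UU^T,\qquad U^TA=H_2+\tau U^TU.\tag{8}$$

We now prove (5). Since $A_1A_1^T=H_1^2\preceq\kappa H_1$ and $\tau\le\kappa$, equations (7) and (8) give
$$(AA^T)_{\ell\ell}\le2(H_1^2+\tau^2UU^T)_{\ell\ell}\le2\kappa^2p_\ell.$$
Likewise, $(A^TA)_{aa}\le2\kappa^2q_a$. A top pair of unit singular vectors $u,v$ of $A$ therefore satisfies $|u_\ell|\le\kappa\sqrt{2p_\ell}/\|A\|$ and $|v_a|\le\kappa\sqrt{2q_a}/\|A\|$. Thus
$$\|A\|=(D_p^{-1/2}u)^TJ(D_q^{-1/2}v)\le2\kappa^2\Delta/\|A\|^2.$$

The nuclear norm bound follows from $\|\Phi A\Psi U^T\|_*\le\|A_1\|_*+\|A_2\|_F\|U\|_F\le\kappa$.

For (6), let $\Phi'=I-\Phi$ and $\Psi'=I-\Psi$, and let $\bar p$ and $\bar q$ be the two sums in (6). By (7),
$$\operatorname{tr}(\Phi A\Psi U^T)=\kappa(1-\bar p-\bar q)+\operatorname{tr}(\Phi'A\Psi'U^T).$$
The contribution of $A_2=\tau U$ to the last term is nonnegative. By (7) and (8), the contribution of $A_1$ has absolute value at most
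$$\sum_rs_r\|\Phi'u_r\|_2\|\Psi'v_r\|_2\le\sqrt{\operatorname{tr}(\Phi'H_1)\operatorname{tr}(\Psi'H_2)}\le\kappa\sqrt{\bar p\bar q}\le\kappa(\bar p+\bar q).\qquad\square$$

### B. Linear Queries

The next theorem shows that Lemma 3 is optimal for every matrix $J$. It has no remainder term.

**Theorem 2.** For each $\epsilon_1\ge1$ there is a $c_1>0$, depending only on $\epsilon_1$, with the following property. Let $0<\epsilon\le\epsilon_1$, $0\le\delta\le\min\{\epsilon,1\}^2/16$, and $J\in\mathbb R^{n\times m}$. Let $\mathcal M$ be an $\mathbb R^n$-valued mechanism on the cube $\|\theta\|_\infty\le m/\epsilon+1$ that is $(\epsilon,\delta)$-differentially private for the relation $\|\theta-\theta'\|_\infty\le1$. Then
$$\alpha:=\sup_\theta\mathrm E\|\mathcal M(\theta)-J\theta\|_1\ge c_1\kappa_L(J)/\epsilon.$$

*Proof.* We may assume $J\ne0$. Delete its zero rows, and delete its zero columns by fixing those inputs at zero. We keep the value of $L$ and the radius of the cube, so $\kappa=\kappa_L(J)$ is unchanged. Take $p,q,A,U$ from Lemma 4, and set
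$$t=6\epsilon,\qquad R^2=1248\,e^{12\epsilon_1},\qquad B=\frac{\kappa}{tR},\qquad\lambda=\frac{\sqrt L}{5}.$$
Suppose that $\alpha\le c'B$. It suffices to reach a contradiction when $c'$ is small enough in terms of $\epsilon_1$.

*Step 1: preliminary bounds.* Choose $x$ with $\|x\|_\infty\le1$ and $\|Jx\|_1=\Delta$. By Markov's inequality, the output has 1-norm below $\Delta/2$ with probability at least $1-2\alpha/\Delta$ on input $0$, and at most $2\alpha/\Delta$ on input $x$. Privacy gives $\Delta\le4(1+e^{\epsilon_1})\alpha$. Also, (5) gives $(\|A\|/(BR))^3\le2t^2\Delta/(BR)$. For small enough $c'$, we therefore have
$$\frac{\|A\|}{BR}\le\frac16,\qquad\frac{2(\alpha+\Delta)}B\le\frac{e^{-12\epsilon_1}}{12}.\tag{9}$$

*Step 2: a test.* For vectors $z,g$ indexed by the rows of $J$, define
$$h(z)=\lambda D_p^{1/2}\tanh\!\Big(\frac{D_p^{-1}z}{B}\Big),\qquad X(g)=-\tanh\!\Big(\frac{D_q^{-1/2}U^Tg}{\lambda R}\Big),$$
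where $\tanh$ acts on each coordinate. Then $\|h(z)\|_2\le\lambda$ and $\|X(g)\|_\infty\le1$. Let $\gamma$ be the standard Gaussian density, and set $\Lambda(g,z)=\gamma(g-h(z))/\gamma(g)$.

Draw $g$ from $\gamma$ and, independently, draw $\theta$ uniformly from the cube of radius $m/\epsilon$. The inputs $\theta$ and $\theta+X(g)$ are adjacent. For $T>0$, apply privacy for each fixed $(g,\theta)$ and average to find
$$\mathrm E\min\{\Lambda(g,\mathcal M(\theta)-J\theta),T\}\le e^\epsilon\,\mathrm E\,\Lambda\big(g,\mathcal M(\theta+X(g))-J\theta\big)+\delta T.\tag{10}$$

For fixed $z$, we have $\mathrm E_g\Lambda(g,z)=1$ and $\mathrm E_g\Lambda(g,z)^3=e^{3\|h(z)\|_2^2}\le e^{L/6}$. The left side of (10) is thus at least $1-e^{L/6}/T^2$. We take $T=\delta^{-1/3}$, or let $T\to\infty$ if $\delta=0$.

On the right side, given $g$, the density of $\theta+X(g)$ is at most $(1+\epsilon/m)^m\le e^\epsilon$ times the uniform density on the full cube. Let $\theta'$ be uniform on the full cube and independent of $g$, and put $z=\mathcal M(\theta')-J\theta'$. Then $\mathrm E\|z\|_1\le\alpha$. Since $\Lambda\ge0$, inequality (10) yields
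$$1-2\sqrt\delta\le e^{2\epsilon}\,\mathrm E_z\int\gamma\big(g-h(z+JX(g))\big)\,dg.\tag{11}$$

*Step 3: a change of variables.* Fix $z$. The map $g\mapsto y=g-h(z+JX(g))$ has Jacobian $I+K$, where
$$K=\frac{\Phi A\Psi U^T}{BR}.$$
Here $\Phi$ and $\Psi$ are the diagonal matrices of derivatives of $\tanh$ at the arguments used in $h$ and $X$, respectively. By (9), $\|K\|\le1/6$ everywhere. The map is thus the identity plus a smooth contraction, so it is a diffeomorphism.

The integral in (11) therefore equals $\mathrm E_y[1/\det(I+K)]$. In this expectation, $y$ is standard Gaussian and independent of $z$, and $K$ is evaluated at the preimage $g$ of $y$.

Lemma 4 gives $\|K\|_*\le t$. Hence $\|K\|_F^2\le t/6$, and $\operatorname{tr}K=t(1-\xi)$ for some $\xi\in[0,2]$. The power series of $\log\det$, together with $|\operatorname{tr}K^r|\le\|K\|^{r-2}\|K\|_F^2$ for $r\ge2$, gives
$$\log\det(I+K)\ge\operatorname{tr}K-\|K\|_F^2\ge5t/6-t\xi.\tag{12}$$

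*Step 4: the loss from clipping.* We have $1-\tanh'(s)=\tanh^2(s)\le\min\{|s|,s^2\}$. Thus (6) implies
$$\xi\le\frac{2\|z+JX(g)\|_1}B+\frac{2\|U^Tg\|_2^2}{\lambda^2R^2}.$$
Since $\|g-y\|_2\le\lambda$ and $U\in\mathcal U_L$, we have $\mathrm E\|U^Tg\|_2^2\le2L+2\lambda^2=52\lambda^2$. By (9) and the choice of $R$,
$$\mathrm E\xi\le\frac{2(\alpha+\Delta)}B+\frac{104}{R^2}\le\frac{e^{-2t}}6.$$
It follows that $\mathrm Ee^{t\xi}\le1+te^{2t}\mathrm E\xi\le e^{t/6}$. Substituting this and (12) into (11) gives
$$1-\tfrac12\min\{\epsilon,1\}\le1-2\sqrt\delta\le e^{2\epsilon-2t/3}=e^{-2\epsilon},$$
which is false for every $\epsilon>0$. □

### C. Markov Chains

A mechanism that ignores its input can be exact at one matrix, so a lower bound must involve a neighborhood. We use
$$\mathcal N(P)=\{P^x:\|x\|_\infty\le(m\beta+b)/2\}.$$
If the sensitive entries of $P$ exceed $\eta$, then $\mathcal N(P)\subseteq\mathcal S$ for all small $b$.

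**Theorem 3.** Let Assumption 1 hold, and suppose that $\mathcal N(P)\subseteq\mathcal S$. Every $(\epsilon,\delta)$-differentially private mechanism $\mathcal M:\mathcal S\to\mathbb R^n$ satisfies
$$\sup_{Q\in\mathcal N(P)}\mathrm E\|\mathcal M(Q)-\pi(Q)\|_1\ge c\beta\,\kappa_L(P)-Cn^4\beta^2.$$

*Proof.* For $\|\theta\|_\infty\le m/\epsilon+1$, define
$$\mathcal M'(\theta)=\frac2b\big(\mathcal M(P^{b\theta/2})-\pi(P)\big).$$
If $\|\theta-\theta'\|_\infty\le1$, we can pass between the corresponding matrices in at most $w$ adjacent steps inside $\mathcal N(P)$. Each step updates one coordinate in every row. Hence $\mathcal M'$ is $(w\epsilon,\delta')$-differentially private, with $\delta'=we^{w\epsilon_0}\delta$.

Assumption 1 gives $\delta'\le\min\{\epsilon,1\}^2/16$ and $\delta'\le\sqrt\delta$. Apply Theorem 2 with $\epsilon_1=\epsilon_0/\eta$, followed by part 2 of Lemma 2, to obtain
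$$\sup_\theta\mathrm E\|\mathcal M'(\theta)-J(P)\theta\|_1\ge c\,\kappa_L(P)/\epsilon.$$
On $\mathcal N(P)$ we have $\|x\|_1\le Cn^2\beta$. By Lemma 1, replacing $\pi(P)+J(P)x$ by $\pi(P^x)$ changes the error by at most $Cn^4\beta^2$. □

By post-processing, Theorem 3 covers mechanisms that release a matrix. By (3), the bound of Theorem 1 at $P$ holds throughout $\mathcal N(P)$ after a change of constants. Thus, whenever $\mathcal N(P)\subseteq\mathcal S$ and $\beta\le c\kappa_L(P)/n^4$,
$$\inf_{\mathcal M}\ \sup_{Q\in\mathcal N(P)}\mathrm E\|\mathcal M(Q)-\pi(Q)\|_1\asymp\frac b\epsilon\,\kappa_L(P).$$
The two-stage mechanism attains this rate at all such $P$ simultaneously.

## V. Evaluating the Optimal Error

This section solves Problem 3.

### A. Random Walks on Groups

Consider a group of order $n$ with a symmetric generating set $G$ that excludes the identity and satisfies $2\le|G|\le1/(2\eta)$. The lazy walk has public entries $P_{ii}=1/2$ and sensitive entries $P_{i,ig}=1/(2|G|)$ for $g\in G$. Its other entries are public zeros. We take $j_i=ig_0$ for a fixed $g_0\in G$.

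**Theorem 4.** If this walk has eigenvalues $1=\lambda_0>\lambda_1\ge\dots\ge\lambda_{n-1}\ge0$, then
$$\kappa_L(P)\asymp\sum_{1\le r\le L}\sqrt{\frac{\lambda_r}{1-\lambda_r}}+\Big(L\sum_{r>L}\frac{\lambda_r}{1-\lambda_r}\Big)^{1/2},$$
where both sums are restricted to $r\le n-1$.

*Proof.* Let $J=J(P)$ and $F(x,y)=\|e^{-D_x/2}Je^{-D_y/2}\|_{(L)}$. Adding imaginary vectors to $x$ and $y$ multiplies the matrix by unitary matrices and leaves its singular values unchanged. The three-lines theorem therefore shows that $F$ is log-convex, and hence convex.

The function $F$ is also invariant when the group acts by left translation on both rows and columns. Averaging $(\log p,\log q)$ over the group thus does not increase $F$. By Jensen's inequality, every averaged coordinate is at most $-\log n$. This gives $\kappa_L(P)\ge n\|J\|_{(L)}$. Uniform weights give $\kappa_L(P)\le Cn\|J\|_{(L)}$.

It remains to find the singular values of $nJ$. For $v\in\mathbb R^n$, put $f=Zv$. With variances taken over uniform $g\in G$, equation (1) gives
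$$\|nJ^Tv\|_2^2=\sum_{i,g}(f_{ig}-f_{ig_0})^2\asymp\sum_i\operatorname{Var}_g[f_{ig}]=\|f\|_2^2-\|(2P-I)f\|_2^2=4v^TZP(I-P)Zv.$$
The symmetric matrix $ZP(I-P)Z$ has eigenvalues $0$ and $\lambda_r/(1-\lambda_r)$ for $r\ge1$. The min-max principle and part 1 of Lemma 2 complete the proof. □

The eigenvalues have mean $1/2$, so at least a third of them are at least $1/4$. On the cycle $1-\lambda_r\asymp(r/n)^2$, and on the square two-dimensional torus $1-\lambda_r\asymp r/n$. Theorem 4 then gives the following orders.

| Lazy walk | $\kappa_L(P)$ | Value at $\delta=0$ |
|---|---|---|
| Cycle | $n\log(1+L)$ | $n\log n$ |
| Two-dimensional torus | $\sqrt{nL\log(2n/L)}$ | $n$ |
| Group with spectral gap at least a fixed constant | $\sqrt{nL}$ | $n$ |

**Remark 1.** The theory in [1] requires positive entries and $W_i\subseteq[n-1]$. To meet these conditions, append a last state that holds with probability $1/2$ and has two sensitive transitions of probability $1/4$ into the group. Then move a small amount of each holding probability to the zero entries. As this amount tends to zero, the limiting chain has a single recurrent class, so $\pi$ and $Z$ converge. The Jacobian tends to that of the walk, padded with zeros. By part 3 of Lemma 2, the orders in the table persist.

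### B. The Worst Case

No chain has a condition number of larger order than the cycle, however slowly it mixes and whether or not it is reversible.

**Theorem 5.** Let Assumption 1 hold. Every $P$ in every family satisfies
$$\kappa_L(P)\le Cn\log(1+L).$$
If $\beta\le c/n^3$, then the two-stage mechanism has error at most $C\beta n\log(1+L)$ at every $P$. If also $\eta<1/4$, then every $(\epsilon,\delta)$-differentially private mechanism has worst-case error at least $c\beta n\log(1+L)$ on the family of the cycle.

*Proof.* The last two claims follow from the first and Theorems 1, 3, and 4. For the first, we approximate $J=J(P)$ by matrices of low rank.

Fix a nonempty set $S\subseteq[n]$. Let $N_{j\ell}$ be the expected number of visits to $\ell$ before hitting $S$, starting from $j$. Thus $N$ equals $(I-P_{S^cS^c})^{-1}$ on $S^c\times S^c$ and is zero elsewhere. Differentiating the stationarity equations indexed by $S^c$ gives, for $\ell\notin S$ and $a=(i,j)$,
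$$J_{\ell a}=\sum_{s\in S}(PN)_{s\ell}J_{sa}+F_{\ell a},\qquad F_{\ell a}:=\pi_i(N_{j\ell}-N_{j_i\ell}).$$
The rows of $F$ indexed by $S$ are zero, so $J-F$ has rank at most $|S|$.

Run the time-reversed chain from $\ell$. Let $V_\ell$ be the set of states that it visits up to and including its first visit to $S$. We claim that, for $\ell\notin S$ and all $i$,
$$\pi_i\sum_jP_{ij}|N_{i\ell}-N_{j\ell}|\le2\pi_\ell\,\mathbb P[i\in V_\ell].\tag{13}$$
Let $P^*$ and $N^*$ be the matrices of the reversed chain, so that $\pi_iP_{ij}=\pi_jP^*_{ji}$ and $\pi_jN_{j\ell}=\pi_\ell N^*_{\ell j}$. If $i\in S$, the left side of (13) equals $\pi_\ell(N^*P^*)_{\ell i}=\pi_\ell\mathbb P[i\in V_\ell]$.

If $i\notin S$, then $\sum_jP_{ij}(N_{i\ell}-N_{j\ell})=\mathbf 1\{i=\ell\}\ge0$. The sum of absolute values is therefore at most twice the sum of positive parts. Let $f_j$ be the probability of hitting $i$ before $S$, starting from $j$. The strong Markov property gives $N_{j\ell}\ge f_jN_{i\ell}$ and $\sum_jP_{ij}(1-f_j)=1/N_{ii}$. The left side of (13) is thus at most
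$$2\pi_iN_{i\ell}/N_{ii}=2\pi_\ell N^*_{\ell i}/N^*_{ii}=2\pi_\ell\,\mathbb P[i\in V_\ell],$$
which proves the claim.

Sensitive entries are at least $\eta$, so (13) gives $|F_{\ell,(i,j)}|\le2\pi_\ell\mathbb P[i\in V_\ell]/\eta$. Hence
$$\|D_\pi^{-1/2}F\|_F^2\le C\sum_\ell\pi_\ell\,\mathrm E|V_\ell|.$$
Now choose $S$ uniformly among sets of size $r$, independently of the chain. Then $|V_\ell|$ is the position of the first member of $S$ when the states are listed in order of first visit. Its mean is $(n+1)/(r+1)$. Some $S$ therefore makes the right side at most $Cn/(r+1)$.

Take $p=\pi$ and $q$ uniform, so that $A=\sqrt m\,D_\pi^{-1/2}J$. The Eckart–Young theorem gives
$$\sum_{j>r}s_j(A)^2\le Cn^2/(r+1)$$
for $r\ge1$, and the entry bound in Lemma 1 gives the same for $r=0$. Taking $r=\lfloor j/2\rfloor$ yields $s_j(A)\le Cn/j$. Part 1 of Lemma 2 now gives $\|A\|_{(L)}\le Cn\log(1+L)$. □

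### C. The Matrix Dirichlet Mechanism

The mechanism of [1] draws the rows $\tilde P_i$ independently from Dirichlet distributions with parameters $kP_i$, where $k\ge1/\eta$. Zero entries are left at zero.

**Example 1.** Let $n\ge4$, $\eta<1/4$, and $W_i=\{1,2\}$. Let every row of $P$ equal a positive probability vector $\pi^T$ with $\pi_1=\pi_2=1/4$. Then $Z=I$ and, with $j_i=2$, we have $J(P)=(1,-1,0,\dots,0)^T\pi^T$. This matrix has rank one, and the Cauchy–Schwarz inequality gives $\kappa_L(P)=2$. ◊

**Remark 2.** The proof of [1, Theorem 1] uses parallel composition, which requires that only one row change. Its conclusion fails under Definition 2 for large $n$. In Example 1, fix $k$ and a small $b$, and move mass $b/2$ between the two sensitive entries of every row. The average of the first column of $\tilde P$ shifts in mean by $b/2$ and has variance at most $1/(4n)$. The two inputs can thus be distinguished with probability tending to 1, whereas the stated $\epsilon$ and $\delta<1$ do not depend on $n$. We therefore allow any choice of $k$ that does satisfy Definition 3.

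**Theorem 6.** Fix $P\in\mathcal S$ whose sensitive entries exceed $\eta$, and fix $\epsilon$ and $\delta>0$ satisfying Assumption 1. For each small $b$, let $k=k(b)\ge1/\eta$ make the Matrix Dirichlet Mechanism $(\epsilon,\delta)$-differentially private. Then
$$\liminf_{b\to0}\frac{\mathrm E\|\pi(\tilde P)-\pi(P)\|_1}{\beta}\ge c\sqrt{n\log(1/\delta)}\ \sum_\ell\Big(\sum_aJ(P)_{\ell a}^2\Big)^{1/2}.$$

*Proof.* We may assume $J(P)\ne0$. Pass to a subsequence that attains the limit inferior and on which $k$ and $b\sqrt k$ converge in $[0,\infty]$. If $k$ has a finite limit, the error has a positive limit, because $\pi(\cdot)$ is not constant on the support of the limiting distribution. The claim then holds, so assume $k\to\infty$.

For inputs $Q\to P$ in $\mathcal S$, the gamma representation of the Dirichlet distribution shows that the rows of $\sqrt k(\tilde P-Q)$ converge in distribution to independent centered Gaussian vectors. Row $i$ has limiting covariance $\operatorname{diag}(P_i)-P_i^TP_i$.

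We first bound $\lim b\sqrt k$. Suppose $0<u<\lim b\sqrt k$. Choose one coordinate $(i,j)$ in each row, and form $Q$ by increasing these coordinates by $u/(2\sqrt k)$. For small $b$, the matrix $Q$ lies in $\mathcal S$ and is adjacent to $P$.

Consider $\sqrt{k/n}$ times the sum of $\tilde P_{ij}-P_{ij}$ over the chosen coordinates. Under $P$ and $Q$, it has Gaussian limits with a common variance of at most $1/4$ and means that differ by $u\sqrt n/2$. Hence the privacy inequality holds on half-lines for two unit-variance Gaussians whose means differ by some $\mu\ge u\sqrt n$.

Use the half-line on which their likelihood ratio exceeds $e^\epsilon$, and keep only the contribution from where it exceeds $e^{2\epsilon}$. For a standard Gaussian $g$, this gives
$$\delta\ge(1-e^{-\epsilon})\,\mathbb P[g\ge2\epsilon/\mu].$$
Assumption 1 implies $\sqrt\delta\le\min\{1-e^{-\epsilon},1/4\}$. Thus $\mathbb P[g\ge2\epsilon/\mu]\le\sqrt\delta$, and so $\mu\le C\epsilon/\sqrt{\log(1/\delta)}$. We conclude that
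$$\lim\beta\sqrt k\le C/\sqrt{n\log(1/\delta)}.\tag{14}$$

By the delta method, $\sqrt k(\pi_\ell(\tilde P)-\pi_\ell(P))$ tends to a centered Gaussian with variance
$$\sum_i\pi_i^2\sum_{j<j'}P_{ij}P_{ij'}(Z_{j\ell}-Z_{j'\ell})^2\ge\eta^2\sum_aJ(P)_{\ell a}^2.$$
Fatou's lemma and (14) finish the proof. □

In Example 1, the optimal error as $b\to0$ has order $\beta$. The Matrix Dirichlet Mechanism has error at least $c\beta\sqrt{n\log(1/\delta)}$.

On the cycle with $\eta<1/4$, the rows of $J(P)$ have equal norms and $\|J(P)\|_F\asymp1$. The Matrix Dirichlet Mechanism therefore has error at least $c\beta n\sqrt{\log(1/\delta)}$ as $b\to0$. The optimal error is at most $C\beta n\log(1+\log(1/\delta))$, and it remains at most $C\beta n\log n$ when $\delta=0$.

## VI. Conclusion

For a fixed lower bound on sensitive entries and under Assumption 1, the condition number $\kappa_L(P)$ determines the local minimax error of a private stationary distribution at every interior $P$, up to constants and to first order in $b$. One mechanism attains this error for all chains in a family at once. The largest possible condition number has order $n\log(1+L)$ when $\eta<1/4$. Two questions remain open here: the optimal error when $b$ is large enough for the remainder $n^4\beta^2$ to dominate, and its sharp dependence on $\eta$ when rows have many sensitive entries.
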